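# Learning Soft Factored Automata from Positive Data When the Factors Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored stochastic grammar runs $n$ deterministic automata, each with at most $k$ states, and multiplies their weights to predict the next symbol. This paper shows how to learn such a grammar without being given the automata. First, although their product can have $k^n$ states, the predictions after all histories are determined by those after histories of length $O(k^7\log nk)$. This holds robustly, with an error bound independent of the length of the history. Second, suppose that every symbol has probability at least $\gamma$ after every history up to a length of this order. Then, for fixed $k$, the grammar is learnable from randomly drawn positive examples in time $(n/\gamma)^{O(\log n)}\mathrm{poly}(1/\varepsilon)$. The hypothesis is a factored grammar, generally larger than the target, whose predictions are correct to within a factor $e^{\pm\varepsilon}$ after every history. For this guarantee, an exponent of order $\log n$ is necessary.

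## 1 Introduction

Heinz and Rogers (2013) showed that any sequence of deterministic automata defines a class of languages that is learnable from positive data, using grammars that can be exponentially smaller than a single automaton. They proposed extending this to stochastic languages, and Shibata and Heinz (2019) showed that the weights of a stochastic factored grammar can be found by convex optimization. Both learners are handed the factors. Yet much of what differs between natural languages lies in the factors, which say which sounds trigger a dependency, which block it and which are ignored. There are algorithms for discovering particular kinds of factor, notably tiers (Jardine and Heinz, 2016; Swanson, 2025), and there are heuristic searches (Hayes and Wilson, 2008).

Here the factors are arbitrary unknown $k$-state automata over a large alphabet. We prove three things.

- A sum of $n$ functions computed by $k$-state automata is controlled on all strings by its values on strings of length $O(k^7\log nk)$ (Theorem 1). The classical bound for weighted automata is linear in $nk$ (Berstel and Reutenauer, 2011).
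- For fixed $k$, such a sum can be reconstructed from approximate values on short strings in quasi-polynomial time (Theorem 2). This yields a learner from positive data for grammars in which no symbol is very improbable after a short history (Theorem 3). Nothing is assumed about the shape of the factors or about how well their states can be distinguished.
- For fixed $k$, both the logarithmic length and the logarithmic exponent are optimal (Theorem 4). Even for learning in total variation, an exponent $o(\log n)$ would improve on all known algorithms for sparse parity with noise (Theorem 5).

The general methods available for this problem are exponential or need queries. Fitting all $k$-state factors at once is exponential in the size of the alphabet. State merging (Clark and Thollard, 2004) builds the product automaton, which can be exponential in $n$. The log-odds of a factored grammar are computed by small weighted automata, so the query algorithms of Beimel et al. (2000) and Golowich et al. (2025a, 2025b) are relevant, but they ask for values on strings of their own choosing.

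The closest precedents concern functions of commuting variables. Logarithmic bounds are known for sparse polynomials (Roth and Benedek, 1991) and for mixtures of subcubes, which Chen and Moitra (2019) learn with a logarithmic exponent. For automata the transitions do not commute, and errors must be kept from accumulating along arbitrarily long strings.

## 2 Preliminaries

The alphabet $\Sigma$ has $s\ge2$ letters, $\lambda$ is the empty string, and $\ltimes\notin\Sigma$ marks the end of a string. DFAs are complete, and $\mathcal A(w)$ is the state that $\mathcal A$ reaches on $w$. We assume $n,k\ge2$, and $\log$ has base 2. Constants in $O(\cdot)$ are absolute. The symbol $c_k$ denotes a number depending only on $k$, which may change between occurrences.

### 2.1 Polynomials and tables

A *polynomial* is a finite complex linear combination $p=\sum_u p_u u$ of strings. Multiplication extends concatenation, with $1=\lambda$. The *degree* of $p$ is the length of its longest string, and its *norm* is $\|p\|=\sum_u|p_u|$. Thus $\|pp'\|\le\|p\|\|p'\|$. Functions on strings are extended linearly to polynomials.

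Let $T_k$ be the monoid of all maps of $\{1,\dots,k\}$ to itself, written as $0/1$ matrices. A *table* is a map $h:\Sigma\to T_k$. It extends to an algebra homomorphism from polynomials to matrices. Write $p\equiv p'$ if $h(p)=h(p')$ for every table $h$. With $\omega=k!$, every string $v$ satisfies
$$v^k(v^\omega-1)\equiv0.\tag{1}$$

### 2.2 Atoms

For each submonoid $T$ of $T_k$, fix a basis of $\mathbb C^k$, with algebraic coordinates, in which $T$ is block upper triangular with irreducible diagonal blocks. If $\rho:T\to\mathbb C^{d\times d}$ is one of these blocks, call $(T,\rho)$ a *frame*. There are at most $c_k$ frames.

An *atom over* $\Gamma\subseteq\Sigma$ is a homomorphism $\chi=\rho\circ h$, for a frame $(T,\rho)$ and a map $h:\Gamma\to T$, such that $\chi(\Gamma^*)$ spans $\mathbb C^{d\times d}$. Its *dimension* is $d$. Atoms are *isomorphic* if they differ by a change of basis. By Burnside's theorem, the diagonal blocks for $T=h(\Gamma^*)$ give atoms. These are the *atoms of $h$*, and there are at most $k$ of them.

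We use three standard facts. See Almeida et al. (2009) for the use of such triangular forms in language theory.

**(A1)** If $p\equiv0$, every atom annihilates $p$. If all atoms of $h$ annihilate $p_1,\dots,p_k$, then $h(p_1\cdots p_k)=0$, since each $h(p_i)$ is strictly triangular.

**(A2)** An atom takes at most $k^k$ values on strings, all from a finite set depending only on $k$. Their eigenvalues are $0$ or roots of unity of order at most $k$.

**(A3)** If the polynomials are mapped homomorphically onto an algebra of dimension $D$, the strings of length less than $D$ span it. Indeed, the span grows with each additional length until it is complete. Non-isomorphic irreducible representations have different characters. Hence non-isomorphic atoms have different traces on some string of length less than $2k^2$.

For an atom $\chi$ of dimension $d$, choose *basis strings* $b_1=\lambda,b_2,\dots,b_{d^2}$, of length less than $d^2$, whose images form a basis. For a string $u$, let $r_\chi(u)$ be the linear combination of basis strings that has the same image as $u$. By (A2), $\|r_\chi(u)\|\le c_k$.

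All exact computations below take place in a number field depending only on $k$.

## 3 Classes of factored stochastic languages

**Definition 1** An *$(n,k)$-sum* is a function $f(w)=\sum_j\theta_j(\mathcal A_j(w))$ with at most $n$ terms, where each $\mathcal A_j$ is a DFA with at most $k$ states and $\theta_j$ assigns a real number to each state.

Let $h_j$ be the table of $\mathcal A_j$, padded to $k$ states. Then $f(p)=0$ whenever $h_j(p)=0$ for all $j$. We say that any linear functional with this property is *carried by* $h_1,\dots,h_n$. If $f$ is carried by these tables, so is $p\mapsto f(xpy)$, for any polynomials $x$ and $y$.

**Definition 2** An *$(n,k)$-grammar* consists of at most $n$ DFAs $\mathcal A_j$ with at most $k$ states each, and real weights $\theta_j(q,\sigma)$ for states $q$ and symbols $\sigma\in\Sigma\cup\{\ltimes\}$. After the history $w$ it emits $\sigma$ with probability
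$$P(\sigma\mid w)\ \propto\ \prod_j\exp\theta_j(\mathcal A_j(w),\sigma).$$
It stops on emitting $\ltimes$.

This is the co-emission product of Heinz and Rogers (2010) and Shibata and Heinz (2019), with positive emission probabilities. For each $a\in\Sigma$, the log-odds
$$f_a(w)=\ln\frac{P(a\mid w)}{P(\ltimes\mid w)}$$
form an $(n,k)$-sum, and these sums determine $P$.

**Definition 3** A grammar is *$\gamma$-soft to depth $m$* if $P(\sigma\mid u)\ge\gamma$ for all $\sigma\in\Sigma\cup\{\ltimes\}$ and all $|u|\le m$. A grammar $\hat P$ is *$\varepsilon$-accurate* for $P$ if, for all $\sigma$ and all $w\in\Sigma^*$,
$$\big|\ln\hat P(\sigma\mid w)-\ln P(\sigma\mid w)\big|\le\varepsilon .$$

Accuracy is required even after histories far too long or too rare to be observed. Some condition like softness is therefore needed, since a sufficiently improbable letter never appears in the data. The learner is not asked to return the original factors, which the distribution does not in general determine.

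## 4 A motivating example

Consider a two-state factor that records whether a harmony process is active. Each sound may switch the process on, switch it off, leave it alone or reverse it. With 40 sounds there are $4^{40}\approx10^{24}$ such tables. A grammar with 40 of them has 80 states, and its product can have $2^{40}$. Thus neither listing the candidate factors nor learning the product is efficient.

It may seem that interactions among many factors could stay hidden until strings become very long. For categorical grammars this is so. Let $\Sigma=\{a_1,\dots,a_n\}$. Let $\mathcal A_i$ ignore the letters of index below $i$, and require the rest of the string to alternate between $a_i$ and letters of higher index, beginning and ending with $a_i$. Each $\mathcal A_i$ has three states. Working down from $i=n$ shows that the intersection of their languages contains exactly one string, of length $2^n-1$. On all shorter strings it agrees with the empty language.

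Now count the factors that reject a string. This count is an $(n,3)$-sum. Theorem 1 shows that no other $(n,3)$-sum agrees with it on all strings up to a length $O(\log n)$.

## 5 Learning with unknown factors

The plan is to express every string as a linear combination of short strings, with a bounded norm. The coefficients will depend only on the atoms of the factors. A sieve then finds all the atoms that matter.

### 5.1 Separating atoms

The first lemma is the halving argument familiar from sparse interpolation. It concerns ordinary commutative polynomials, whose norm is again the sum of the absolute values of the coefficients.

**Lemma 1** *Let $X$ be a set of $N$ points with coordinates in $\{0,\dots,k\}$. For each $x\in X$, some polynomial of degree at most $k\log N$ and norm at most $(c_kN)^{\log N}$ is $1$ at $x$ and $0$ on the rest of $X$.*

**Proof** Let $c_k$ bound the norms of the Lagrange polynomials on $\{0,\dots,k\}$. We use induction on $N$, taking the constant $1$ when $N=1$.

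Suppose that, in some coordinate, at most $N/2$ points have the same value as $x$. Multiply the Lagrange polynomial selecting that value by the polynomial for $x$ within this subset. The product has degree at most $k\log N$ and norm at most $c_k(c_kN)^{\log N-1}$.

At most one point has no such coordinate, because two distinct points cannot both hold the majority value in every coordinate. For that point, subtract the polynomials of all the others from $1$. □

**Lemma 2** *Let $\mathcal S$ be a set of $N\ge1$ pairwise non-isomorphic atoms over $\Gamma$. There are polynomials $e_\chi$ over $\Gamma$, for $\chi\in\mathcal S$, such that*
$$\chi(e_\chi)=I,\qquad \psi(e_\chi)=0\quad(\psi\in\mathcal S,\ \psi\ne\chi),\qquad \sum_\chi e_\chi=1 .$$
*They have degree $O(k^6\log2N)$ and norm $(c_kN)^{O(k\log2N)}$, and can be computed in time $(c_kNs)^{O(k^6\log 2N)}$.*

**Proof** Fix $\chi$ of dimension $d$, put $D=d^2$, and let $b_1,\dots,b_D$ be its basis strings. Let $b_1^*,\dots,b_D^*$ be the linear combinations of these strings for which $\operatorname{tr}\chi(b_ib_j^*)$ is $1$ if $i=j$ and $0$ otherwise. Their norms are at most $c_k$, by (A2). Define
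$$\Lambda_j(x)=\sum_i b_i\,x\,b_j^*\,b_i^*,\qquad
\Phi(x_1,\dots,x_D)=\sum_{\pi}\operatorname{sgn}(\pi)\,\Lambda_1(x_{\pi(1)})\cdots\Lambda_D(x_{\pi(D)}),$$
where $\pi$ ranges over the permutations of $\{1,\dots,D\}$.

For dual bases of $\mathbb C^{d\times d}$ we have $\sum_iB_iXB_i^*=\operatorname{tr}(X)I$. This is immediate for matrix units, and the sum does not depend on the basis. So $\chi(\Lambda_j(b_i))$ is $I$ if $i=j$ and $0$ otherwise. Hence $\chi(\Phi(b_1,\dots,b_D))=I$.

For any atom $\psi$, the matrix $\psi(\Phi(x_1,\dots,x_D))$ is an alternating multilinear function of the $\psi(x_i)$. It therefore vanishes if $\dim\psi<d$. If $\dim\psi=d$, it is a fixed matrix times the determinant of the $D$ vectors $\psi(x_i)\in\mathbb C^{D}$. Left multiplication by a matrix $Z$ has trace $d\operatorname{tr}Z$ on this space, so in that case
$$\sum_i\psi\big(\Phi(x_1,\dots,zx_i,\dots,x_D)\big)=d\,\operatorname{tr}\psi(z)\cdot\psi\big(\Phi(x_1,\dots,x_D)\big).$$
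This way of absorbing traces is due to Razmyslov and Zubrilin (see Kanel-Belov and Rowen, 2005).

For polynomials $z_1,\dots,z_m$, put
$$\Phi[z_1,\dots,z_m]=d^{-m}\sum_{i_1,\dots,i_m=1}^{D}\Phi(y_1b_1,\dots,y_Db_D),$$
where $y_i$ is the product, in order, of those $z_t$ with $i_t=i$. Applying the last identity $m$ times gives, for $\dim\psi=d$,
$$\psi\big(\Phi[z_1,\dots,z_m]\big)=\Big(\prod_t\operatorname{tr}\psi(z_t)\Big)\,\psi\big(\Phi(b_1,\dots,b_D)\big).\tag{2}$$

For each possible eigenvalue $\zeta$ in (A2), let $\pi_\zeta$ be the univariate Lagrange polynomial that selects $\zeta$ among those eigenvalues. Its degree is at most $k^2$. For a string $v$, the trace of $\psi(\pi_\zeta(v))$ is the multiplicity of $\zeta$ in $\psi(v)$, an integer between $0$ and $k$. By (A3), these integers, for $|v|<2k^2$, give distinct coordinates to the $d$-dimensional members of $\mathcal S$.

Take the polynomial of Lemma 1 that selects $\chi$ in these coordinates. Replace each monomial by $\Phi[z_1,\dots,z_m]$, where the $z_t$ are the polynomials $\pi_\zeta(v)$ for its variables, and call the result $e'_\chi$. By (2), $\chi(e'_\chi)=I$, and every other member of $\mathcal S$ of dimension at most $d$ annihilates $e'_\chi$. Each $z_t$ has degree at most $2k^4$ and norm at most $c_k$, and $m\le k\log N$. So $e'_\chi$ has degree $O(k^5\log2N)$ and norm at most $(c_kN)^{\log2N}$.

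Now work downward through the dimensions, setting
$$e_\chi=e'_\chi\Big(1-\sum_{\psi\in\mathcal S,\ \dim\psi>\dim\chi}e_\psi\Big).$$
These polynomials take the required values. There are at most $k$ dimensions, which gives the bounds on degree and norm. Finally, replace one $e_\chi$ by $1$ minus the sum of the others. Expanding all these expressions takes the stated time. □

### 5.2 Shortening strings

Fix a set $\mathcal S$ of $N\ge1$ pairwise non-isomorphic atoms over $\Sigma$. Let $J$ be the ideal of polynomials that all of them annihilate. For a string $u$, put
$$\overline u=\sum_{\xi\in\mathcal S}e_\xi\,r_\xi(u).\tag{3}$$
Then $u-\overline u\in J$ and $\overline\lambda=1$. The next lemma improves this approximation so that the error consists of products of two elements of $J$. Its bounds do not depend on the length of the string.

**Lemma 3** *There is $U=(c_kN)^{O(k\log2N)}$ with the following property. Every string $w$ has a polynomial $S_1(w)$ of degree $O(k^6\log2N)$, and a finite list $\Pi(w)$ of pairs of elements of $J$, such that*
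$$w\equiv S_1(w)+\sum_{(\alpha,\beta)\in\Pi(w)}\alpha\beta,\qquad
\|S_1(w)\|+\sum_{(\alpha,\beta)\in\Pi(w)}\|\alpha\|\|\beta\|\le U .$$

**Proof** Define a univariate polynomial $\kappa$ by
$$(X-1)\kappa(X)=1-\frac1\omega\sum_{i=0}^{\omega-1}X^{k+i}.$$
This is possible because the right side vanishes at $X=1$. Multiplying by $X-1$ and using (1), we obtain for every string $v$
$$v-1\equiv(v-1)\,\kappa(v)\,(v-1).\tag{4}$$

Since $w=\sum_{\chi,\psi\in\mathcal S}e_\chi we_\psi$, we can treat each $(\chi,\psi)$ separately. Color each cut $w=xy$ by $(\chi(x),\psi(y))$. There are at most $k^{2k}$ colors. From the first cut, move to the last cut of the same color, read one letter, and repeat until the string ends. This gives a factorization
$$w=v_0a_1v_1\cdots a_rv_r,\qquad r<k^{2k},\tag{5}$$
in which the $a_t$ are letters and the two ends of each $v_t$ have the same color. Put
$$u=a_1\cdots a_r,\quad x_t=a_1\cdots a_t,\quad y_t=a_{t+1}v_{t+1}\cdots a_rv_r,\quad z_t=a_{t+1}\cdots a_r .$$

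By induction on $t$, $\chi(x_t)$ is the first component of the color at both ends of $v_t$. Thus $\chi(x_tv_t)=\chi(x_t)$. The second components give $\psi(v_ty_t)=\psi(y_t)$. Consequently both members of the pair
$$\big(\,e_\chi x_t(v_t-1)\kappa(v_t),\ \ (v_t-1)y_te_\psi\,\big)\qquad(0\le t\le r)\tag{6}$$
lie in $J$. Telescoping gives $w-u=\sum_{t=0}^rx_t(v_t-1)y_t$. By (4), $e_\chi(w-u)e_\psi$ is therefore congruent to the sum of the products of the pairs (6).

A second telescoping gives $u=\overline u+\sum_{t=1}^r(\overline{x_{t-1}}\,a_t-\overline{x_t})\,z_t$. Both members of the pair
$$\big(\,e_\chi(\overline{x_{t-1}}\,a_t-\overline{x_t}),\ \ (z_t-\overline{z_t})e_\psi\,\big)\qquad(1\le t\le r)\tag{7}$$
lie in $J$. Let $\Pi(w)$ list the pairs (6) and (7) for all $(\chi,\psi)$, and let
$$S_1(w)=\sum_{\chi,\psi}e_\chi\Big(\overline u+\sum_{t=1}^r(\overline{x_{t-1}}\,a_t-\overline{x_t})\,\overline{z_t}\Big)e_\psi ,\tag{8}$$
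where the factorization depends on $(\chi,\psi)$. The congruence follows. There are at most $c_kN^2$ terms and pairs, and every string has norm $1$, so Lemma 2 gives the bounds. □

**Lemma 4** *There is a map $E$ from strings to polynomials of degree $O(k^7\log2N)$ with two properties.*

*(i) For every $w$ there are $\alpha_{i,t}\in J$ such that*
$$w\equiv E(w)+\sum_i\alpha_{i,1}\cdots\alpha_{i,k},\qquad \|E(w)\|+\sum_i\prod_{t=1}^k\|\alpha_{i,t}\|\le U^{2k}.$$

*(ii) $E$ is a sum of $(2Ns)^{O(k)}$ maps, each a function of the state of a DFA with at most $c_k$ states. These can be computed from $\mathcal S$ in time $(c_kNs)^{O(k^7\log2N)}$.*

**Proof** For $m\ge2$, define on strings
$$S_m(w)=\sum_{(\alpha,\beta)\in\Pi(w)}\ \sum_{i=1}^{m-1}S_i(\alpha)\,S_{m-i}(\beta),\tag{9}$$
and extend linearly. Let $E=S_1+\dots+S_{k-1}$. By induction $S_m(w)$ has degree $O(mk^6\log2N)$.

(i) By linearity, Lemma 3 applies to any polynomial $p$, with bound $U\|p\|$. By (A1), $S_1(p)\in J$ whenever $p\in J$.

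We rewrite sums of products whose parts are marked *open* or *closed*, starting from the single open part $w$. If a product has fewer than k parts and one of them is open, apply Lemma 3 to its leftmost open part $p$. This yields one product in which $p$ is replaced by the closed part $S_1(p)$, and others in which $p$ is replaced by two open parts.

Along any branch there are fewer than $k$ splittings and fewer than $k$ closings. Measure a product by multiplying the norms of its parts. Each step replaces a product by products whose total measure is at most $U$ times as large. So the final total is at most $U^{2k}$.

By (9), the fully closed products with $m<k$ parts sum to $S_m(w)$. Every other final product has exactly $k$ parts, all in $J$.

(ii) Call a map on $\Sigma^*$ *small* if it factors through a homomorphism into a monoid of size at most $c_k$. Up to a change of $c_k$, this means that it is a function of the state of a DFA with at most $c_k$ states.

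Fix $\chi$, $\psi$ and such a homomorphism $\varphi$. The *profile* of $w$ is the sequence $\varphi(v_0),\varphi(a_1),\dots,\varphi(a_r),\varphi(v_r)$ obtained from (5). We claim that the profile is a small map.

A nondeterministic automaton can guess the color of each cut and check that adjacent colors are consistent with the letter between them. It also checks that the first component starts at $I$ and the second ends at $I$. These checks force the true colors. It further guesses where each $v_t$ ends, checks that the color there is the one at the start of $v_t$ and never recurs, and records the images under $\varphi$. This takes at most $c_k$ states, and every accepting run records the true profile. The subset construction proves the claim.

We show by induction that $S_m$ is a sum of $\nu_m$ small maps. In (8), expand the bars by (3). Group the terms by $\chi$ and $\psi$, by the at most two atoms $\xi,\xi'$ arising from the bars, and by the explicit letter $a=a_t$, if there is one. Let $\varphi$ record $\xi$, $\xi'$ and whether $a$ occurs. Each group is then a function of the profile. So $\nu_1=O(N^4s)$.

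In (9), expand $S_i$ and $S_{m-i}$ into small summands $g$ and $g'$, and expand the bars in (7). Group the terms by $\chi,\psi,\xi,\xi',g,g'$. Let $\varphi$ record $\xi$, $\xi'$ and the homomorphisms through which $g$ and $g'$ factor. Within a group, each argument of $g$ or $g'$ is a linear combination of products of fixed strings and pieces of (5), with coefficients determined by the profile. So the group is again a function of the profile.

Hence $\nu_m\le O(N^4)\sum_i\nu_i\nu_{m-i}$, which gives $\nu_m\le(2Ns)^{O(m)}$. There are fewer than $k$ stages, so the sizes of the automata depend only on $k$. Each value of a small summand has $s^{O(k^7\log2N)}$ coefficients and is obtained directly from (8) or (9). This gives the running time. □

Choose
$$\ell=O(k^7\log nk),\qquad W=(c_kn)^{O(k^2\log nk)}$$
so that, whenever $N\le nk+1$, the number $\ell$ bounds the degrees of $e_\chi$, $e_\chi^k$ and $E(w)$, and $W$ bounds $\|e_\chi\|$, $\|e_\chi^k\|$ and $U^{2k}$. Neither number depends on the alphabet.

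**Theorem 1** *If $f$ is an $(n,k)$-sum, or more generally a functional carried by $n$ tables, then*
$$\sup_{w\in\Sigma^*}|f(w)|\ \le\ W\max_{|u|\le\ell}|f(u)| .$$

**Proof** Let $\mathcal S$ consist of the atoms of the tables, up to isomorphism. By (A1), $f$ vanishes on every product of $k$ elements of $J$. Lemma 4(i) now gives $f(w)=f(E(w))$, with $\|E(w)\|\le W$. □

The difference of two $(n,k)$-sums is a $(2n,k)$-sum. So two $(n,k)$-grammars that define different distributions already differ after some history of length $O(k^7\log nk)$.

### 5.3 The sieve

There are exponentially many possible atoms. We build the relevant ones a letter at a time and prune after each letter, following the pattern of Zippel (1979) and Kushilevitz and Mansour (1993). Some atoms of the true factors may be undetectable, because their contributions are small or cancel. We must show that losing them does no harm, even on long strings.

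**Theorem 2** *For each $k$ there is an algorithm with the following property, where $M=(c_kns)^{O(k^8\log nk)}$. Its input is $n$, a rational $\eta>0$, and rationals $\tilde f(u)$ for $|u|\le3\ell$. If these are within $\eta$ of the values of an $(n,k)$-sum $f$, it outputs an $\big((nks)^{O(k)},c_k\big)$-sum $\hat f$ with*
$$|\hat f(w)-f(w)|\le M\eta\qquad\text{for all }w\in\Sigma^* ,$$
*in time polynomial in $M$ and the length of the input.*

**Proof** Let $h_1,\dots,h_n$ be the tables of $f$, and let $V$ be the number of strings of length at most $\ell$.

*The test.* Call an atom $\chi$ over $\Gamma$ *dismissed* if some polynomial $p$ over $\Gamma$, of degree at most $\ell$, satisfies $\chi(p)=I$ and
$$\sum_{x,y\in\Sigma^{\le\ell}}|\tilde f(xpy)|^2+\eta^2\sum_u|p_u|^2\ \le\ 2\eta^2V^2W^2 .\tag{10}$$
This is a least-squares problem with linear constraints in at most $V$ unknowns, so linear algebra decides it. The test has two properties.

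(a) If $\chi$ is not isomorphic to an atom of any restriction $h_j|_\Gamma$, then it is dismissed. Apply Lemma 2 to $\chi$ together with those atoms, taken up to isomorphism, and let $p=e_\chi^k$. By (A1), $h_j(p)=0$ for every $j$. Thus $f(xpy)=0$ and $|\tilde f(xpy)|\le\eta W$, which gives (10).

(b) If $p$ satisfies (10), then $\|p\|\le2V^2W$ by the Cauchy–Schwarz inequality. Hence, for $|x|,|y|\le\ell$,
$$|f(xpy)|\le|\tilde f(xpy)|+\eta\|p\|\le4\eta V^2W .$$
Applying Theorem 1 first in $x$ and then in $y$ gives
$$|f(xpy)|\le4\eta V^2W^3\qquad\text{for all }x,y\in\Sigma^* .\tag{11}$$

*The algorithm.* For each frame, each $B\subseteq\Sigma$ with at most $k^2$ letters, and each atom over $B$ from that frame, start a list containing that atom, unless it is dismissed. Add the remaining letters one at a time. At each step, replace every member of the list by its at most $k^k$ extensions within the frame, and delete those that are dismissed.

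Let $\mathcal S$ consist, up to isomorphism, of the atoms over $\Sigma$ that survive in some list, together with the trivial atom sending every letter to $1$. Isomorphism is tested by traces, using (A3). Compute $E$ for $\mathcal S$, and output
$$\hat f(w)=\operatorname{Re}\tilde f(E(w)).$$

*Size and time.* Two members of a list agree on $B$, where they already generate the full matrix algebra. An isomorphism between them must therefore be conjugation by a scalar, so distinct members are non-isomorphic. By (a), each pruned list has at most $nk$ members, and $\mathcal S$ has at most $nk+1$. There are at most $c_ks^{k^2}$ lists. Lemma 4(ii) now gives the stated size and time.

*Accuracy.* Let $\mathcal N$ consist, up to isomorphism, of the atoms of the $h_j$ that are missing from $\mathcal S$. For $\psi\in\mathcal N$, choose a set $B$ of at most $k^2$ letters whose images span the same space as $\psi(\Sigma)$. Then $\psi|_B$ is an atom, and the algorithm considers it. Since $\psi$ did not survive, one of its restrictions was dismissed, by a polynomial $p_\psi$ with $\psi(p_\psi)=I$.

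Take polynomials $e_\psi$ from Lemma 2 applied to $\mathcal N$, and put
$$z=\sum_{\psi\in\mathcal N}e_\psi p_\psi,\qquad Z=4nkV^2W^4 ,$$
with $z=0$ if $\mathcal N$ is empty. Every member of $\mathcal N$ annihilates $1-z$. By (b), $\|1-z\|\le Z$, and (11) gives $|f(xzy)|\le\eta Z\|x\|\|y\|$ for all polynomials $x$ and $y$.

Let $\alpha_1,\dots,\alpha_k$ lie in the ideal $J$ of $\mathcal S$. Each $(1-z)\alpha_t$ is annihilated by every atom of every $h_j$. By (A1), $f$ vanishes on their product. Moreover,
$$\alpha_1\cdots\alpha_k-\prod_{t=1}^k(1-z)\alpha_t=\sum_{i=1}^k\alpha_1\cdots\alpha_{i-1}\,z\,\alpha_i\prod_{t>i}(1-z)\alpha_t .$$
Every term on the right contains $z$, so
$$|f(\alpha_1\cdots\alpha_k)|\le k\eta Z^k\prod_t\|\alpha_t\| .$$
Also $|f(E(w))-\tilde f(E(w))|\le\eta\|E(w)\|$. Lemma 4(i) therefore gives $|f(w)-\hat f(w)|\le kWZ^k\eta$. Finally, $kWZ^k=(c_kns)^{O(k^8\log nk)}$. □

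### 5.4 The learner

**Theorem 3** *For each $k$ there is a learner with the following property. It is given $\Sigma$, $n$, and $\gamma,\varepsilon,\delta\in(0,1)$, together with*
$$m=(c_kn/\gamma)^{O(k^8\log nk)}\,\varepsilon^{-2}\log(2/\delta)$$
*strings drawn independently from an unknown $(n,k)$-grammar that is $\gamma$-soft to depth $3\ell$. It reads at most the first $3\ell+1$ symbols of each string and runs in time polynomial in $m$. With probability at least $1-\delta$, it outputs an $\varepsilon$-accurate $\big((nks)^{O(k)},c_k\big)$-grammar.*

**Proof** For $|u|\le3\ell$ and $\sigma\in\Sigma\cup\{\ltimes\}$, let $\Pr[u\sigma]$ be the probability that the emitted sequence begins with $u\sigma$. Softness gives $\Pr[u\sigma]\ge\gamma^{3\ell+1}$ and $s<1/\gamma$. Also $f_a(u)=\ln(\Pr[ua]/\Pr[u\ltimes])$.

Choose a rational $\eta$ between $\varepsilon/(4M)$ and $\varepsilon/(2M)$. By the multiplicative Chernoff bound and a union bound,
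$$O\big(\gamma^{-3\ell-1}\eta^{-2}\log(s^{3\ell+3}/\delta)\big)$$
strings suffice to estimate all these probabilities with relative error at most $\eta/8$, except with probability $\delta$. This is within the stated bound, and it yields every $f_a(u)$ to within $\eta$.

Apply Theorem 2 to each $f_a$, stopping if its time bound is exceeded. We obtain $|\hat f_a-f_a|\le\varepsilon/2$ on all strings. Turn each term of $\hat f_a$ into a factor that gives its value as the weight of $a$, and weight $0$ to every other symbol. The resulting grammar has log-odds $\hat f_a$. Its odds and their normalizing sum are each correct to within a factor $e^{\pm\varepsilon/2}$, so it is $\varepsilon$-accurate. □

## 6 Complexity considerations

For fixed $k$, with $n\le s$ and $\gamma$ of order $1/s$, Theorem 3 uses $s^{O(\log n)}$ examples at constant accuracy and confidence. The next theorem shows that this exponent, and the length in Theorem 1, have the right order.

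**Theorem 4** *Let $d=\lfloor\log_kn\rfloor\ge1$, $t=(k-1)d$ and $s\ge d$. There are two $(n,k)$-grammars, both $1/(2s)$-soft to every depth, that define different distributions but agree after all histories shorter than $t$. A learner that is $1/5$-accurate with probability at least $2/3$ on each of them needs at least $s^t/(3\,t!)$ examples.*

**Proof** Let $P_0$ give every letter log-odds $-\ln s$, so that it stops with probability $1/2$ at each step. Fix $d$ letters. Let $g(w)=1$ if the number of occurrences of each of them is $-1$ modulo $k$, and $g(w)=0$ otherwise.

By Fourier inversion on $\mathbb Z_k^d$, $g$ is a sum of $k^d$ real functions, each depending on one linear combination of the counts modulo $k$. So $g$ is an $(n,k)$-sum. Obtain $P_1$ by adding $g(w)\ln2$ to the log-odds of every letter. Where $g=1$, it stops with probability $1/3$.

Both grammars are $1/(2s)$-soft, and $g$ vanishes on strings shorter than $t$. Since $\ln(3/2)>2/5$, no hypothesis is $1/5$-accurate for both.

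The two processes can be coupled to agree unless the string from $P_0$ contains each chosen letter at least $k-1$ times. The length of that string is geometric with mean $1$, so its $t$-th factorial moment is $t!$. A union bound over ordered choices of $t$ positions shows that the event has probability at most $t!/s^t$. Distinguishing the two grammars with success probability $2/3$ requires their samples to be at total variation distance at least $1/3$. □

One might hope to do better by asking only for a distribution that is close in total variation. There is a computational obstacle to this, even when no factor counts.

In the *$d$-sparse noisy parity problem*, one receives pairs $(x,y)$ with $x$ uniform in $\{\pm1\}^m$. Either $y$ is an independent uniform sign, or there is a fixed unknown set $H$ of $d$ indices such that, given $x$, the sign $y$ equals $\prod_{i\in H}x_i$ with probability $3/4$. The task is to decide which case holds. For $d$ small relative to $m$, the known algorithms take time $m^{\Omega(d)}$ (see Valiant, 2015).

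**Theorem 5** *Let $n=2^d$ and $s=2m+1$. Consider the $(n,3)$-grammars that have counter-free factors and are $1/(2s+2)$-soft to every depth. Suppose a learner runs in time $T$ and, for each such target, outputs with probability at least $9/10$ a factored grammar within total variation distance $1/(64n^2)$. Then the $d$-sparse noisy parity problem is solvable with bounded error in expected time polynomial in $T$, $m$ and $2^d$.*

**Proof** Let $\Sigma=\{a_1,b_1,\dots,a_m,b_m,\#\}$, and let $P_0$ emit all $2m+2$ symbols uniformly. The set $G=\{a_1,\dots,a_m,\#\}$ contains half of them. Put
$$z_i(u)=[b_i\text{ is absent from }u]-[a_i\text{ is absent from }u].$$
Let $g_H(u\#)=\prod_{i\in H}z_i(u)$ when $u$ contains no $\#$, and let $g_H$ vanish on all other strings. Expanding the product writes $g_H$ as a signed sum of $2^d$ indicators of languages $\Gamma^*\#$ with $\#\notin\Gamma$. Each has a counter-free three-state DFA.

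Obtain $P_H$ from $P_0$ by adding $g_H\ln3$ to the weights of the symbols in $G$. The next symbol then lies in $G$ with probability $1/2+g_H/4$. Both $P_0$ and $P_H$ belong to the stated class.

Convert a pair $(x,y)$ into a string as follows.

1. Run $P_0$ until it emits $\#$ or stops. If it stops, output the string. Otherwise let $u$ be the part before $\#$.
2. For each $i$ with $z_i(u)=-x_i$, exchange $a_i$ and $b_i$ throughout $u$, obtaining $u'$.
3. After $u'\#$, emit a uniform member of $G$ if $y=1$, and a uniform symbol outside $G$ otherwise. Unless that symbol is $\ltimes$, continue as $P_0$.

By symmetry, $u'$ has the same distribution as $u$. Given $u'$, we have $x_i=z_i(u')$ wherever the latter is nonzero, and the other $x_i$ are independent and uniform. So in the parity case $y=1$ with conditional probability $1/2+g_H(u'\#)/4$, and the output has distribution $P_H$. In the other case it has distribution $P_0$.

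Consider the order in which the $2d+2$ symbols $a_i,b_i$ ($i\in H$), $\#$ and $\ltimes$ first appear in an infinite uniform sequence. A history with $g_H\ne0$ is reached exactly when one symbol from each pair comes first and $\#$ comes next. This has probability
$$\frac{2^d\,d!\,(d+1)!}{(2d+2)!}\ \ge\ \frac1{4(d+1)2^d}\ \ge\ \frac1{4n^2}.$$
Thus $P_H$ and $P_0$ are at distance at least $1/(16n^2)$.

Run the learner on the converted pairs. If it succeeds, its hypothesis $\hat P$ is within $1/(64n^2)$ of $P_0$ in one case and at least $3/(64n^2)$ away in the other. This distance is the mean of $\max(0,1-\hat P(w)/P_0(w))$ under $P_0$. So $O(n^4)$ draws from $P_0$ decide between the cases. □

## 7 Examples

Two states suffice to record whether the last symbol on a tier belongs to a given class of sounds. With $k$ states a factor can record whether a given sequence of $k-1$ classes has occurred as a subsequence, or count the members of a class modulo $k$. Theorem 3 covers every soft mixture of such factors, with all the tiers and classes unknown and overlapping in any way.

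Theorem 2 also applies to models that are normalized over whole strings. In a *maximum entropy grammar* in the style of Hayes and Wilson (2008), $P(w)$ is proportional to the exponential of the total weight that the factors collect along $w\ltimes$. We assume that the normalizing sum converges.

**Corollary 1** *Let $P$ be a maximum entropy grammar with $n$ unknown factors of at most $k$ states. Suppose $P(u)\ge\gamma^{|u|+1}$ for $|u|\le3\ell+1$. Within the sample, time and confidence bounds of Theorem 3, one can compute a function that estimates $\ln P(w)$ to within $\varepsilon(|w|+1)$ for every $w$.*

**Proof** The contribution of a factor to $\ln P(wa)-\ln P(w)$ depends only on $a$ and on its state after $w$. So for each $a$ this difference is an $(n,k)$-sum. Estimate it on short strings from their frequencies, as in Theorem 3, noting that $s\le\gamma^{-2}$. Extend it to all strings, with error at most $\varepsilon$, by Theorem 2. Add these differences along $w$ to an estimate of $\ln P(\lambda)$. □

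Finally, we return to the categorical languages of Heinz and Rogers (2013). Section 4 showed that membership in an intersection can reveal nothing before strings become exponentially long. If the constraints have exceptions, short strings can identify the intersection exactly.

**Corollary 2** *Let $K$ contain $\lambda$ and be the intersection of the languages of $n$ unknown DFAs $\mathcal A_j$ with at most $k$ states. Suppose strings are drawn with*
$$P(w)\ \propto\ \tau^{|w|}\exp\Big(-\sum_{j:\,w\notin L(\mathcal A_j)}\mu_j\Big),$$
*where $\tau$ is known and the unknown penalties $\mu_j$ are at least a known $\mu\in(0,1]$. Suppose $P(u)\ge\gamma^{|u|+1}$ for $|u|\le3\ell$. Within the bounds of Theorem 3 for $\varepsilon=\mu/3$, one can compute a membership test for $K$ that is correct on all of $\Sigma^*$.*

**Proof** The total penalty equals $f(w)=\ln\big(\tau^{|w|}P(\lambda)/P(w)\big)$. It is an $(n,k)$-sum that vanishes on $K$ and is at least $\mu$ elsewhere. Frequencies and Theorem 2 give $\hat f$ within $\mu/3$ of $f$ on all strings. Then $K=\{w\mid\hat f(w)<\mu/2\}$. □

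## 8 Conclusion

A learner for factored grammars need not be told the factors. When they have a bounded number of states and the grammar is soft on short histories, prefixes of logarithmic length support accurate prediction after every history. The cost is quasi-polynomial, and the order of the exponent in $n$ is optimal.

The result is asymptotic: the constants $c_k$ are large, and the hypothesis has more and larger factors than the target. It remains open whether the same guarantee is possible with hypothesis factors of only $k$ states. The correct dependence on $k$ of the length in Theorem 1 is also open.
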